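\documentclass[11pt]{amsart}
\usepackage[top=20mm, bottom=20mm, left=30mm, right=30mm]{geometry}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\cons}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\sunam}{\mathbf{S}}
\newcommand{\stp}{\mathbf{S}^{\top}}
\newcommand{\wunam}{\mathbf{W}}
\newcommand{\maj}{\mathbf{M}}
\newcommand{\cond}{\mathbf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tp}{top}
\newcommand{\hl}[1]{\textnormal{\textbf{#1}}}

\theoremstyle{plain}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}[defn]{Remark}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{eg}[defn]{Example}

\begin{document}

\title{Neutrality and votewise distance rationalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hadjibeyli and Wilson showed that every neutral distance rationalizable rule can be rationalized by a neutral consensus and a neutral distance. Elkind, Faliszewski and Slinko had asked whether this holds within the class of votewise distances. We show that, for votewise distances based on monotone seminorms, it does not. For $m\geq 6$ candidates we construct an anonymous, neutral and homogeneous rule that is rationalized by strong unanimity and an $\ell^\infty$-votewise metric. It has no rationalization by a neutral hemimetric on rankings, whatever the consensus and the monotone seminorm.

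For $m\geq 5$ and each $1<p<\infty$ we give an $\ell^p$-votewise example that rarely ties. It has no neutral rationalization using an $\ell^q$ norm and one of the four standard consensuses.

We also consider the rule that elects the first candidate of the most common top-$s$ list. For $1\leq p<\infty$ it is always rationalized by strong unanimity and an $\ell^p$-votewise metric. We prove that the metric can be taken neutral exactly when there is a sharply $s$-transitive group of degree $m$. For $s=2$ this means that $m$ is a prime power, and for $s=4$ that $m$ is $5$, $6$ or $11$.
\end{abstract}

\maketitle

\section{Introduction} \label{s:intro}

A distance rationalization describes a voting rule by two ingredients: a set of elections whose winner is beyond dispute, and a measure of how far any other election lies from them. On its own this explains little, because almost every rule has such a description \cite{LeNi1985, CaNi1986}. Elkind, Faliszewski and Slinko \cite{EFS2010, EFS2015} therefore singled out the \emph{votewise} distances. These compare two elections one voter at a time, using a distance on rankings, and combine the results by a norm.

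If the consensus and the distance on rankings ignore the names of the candidates, then so does the rule. Elkind, Faliszewski and Slinko asked about the converse: can every neutral votewise rule be rationalized by a neutral distance on rankings? In related settings the answer is yes. Conitzer, Rognlie and Xia \cite{CRX2009} showed by averaging that a neutral rule which scores rankings has a neutral score function. Lahaie and Shah \cite{LaSh2014} proved an analogue for mean proximity rules.

The closest result is due to Hadjibeyli and Wilson \cite[Sections 4.3--4.5]{HaWi2016}. They proved that a distance rationalizable rule which is neutral (or anonymous) has a rationalization with the same symmetry. However, their distance is built from the output of the rule, in the manner of Campbell and Nitzan, and is not votewise. It remained to decide whether the symmetry can be obtained without giving up the votewise form.

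\subsection{Our contribution} \label{ss:contrib}
We show that the neutrality theorem of Hadjibeyli and Wilson cannot be improved in this way. Section~\ref{s:defs} fixes the notation. All seminorms are assumed monotone, since otherwise a votewise distance need not satisfy the triangle inequality.

In Section~\ref{s:infty} we give, for $m\geq 6$ candidates, a neutral rule that is rationalized by strong unanimity and an $\ell^\infty$-votewise metric. Proposition~\ref{prop:main} shows that it has no neutral votewise rationalization, even if we allow an arbitrary consensus, an arbitrary family of monotone seminorms, and an asymmetric or degenerate distance on rankings.

That rule often ties, so it is fair to ask whether the failure is peculiar to $\ell^\infty$. Section~\ref{s:class} introduces continuous rules that tie only on finitely many hyperplanes. For these we consider rationalizations that use an $\ell^q$ norm and one of the four standard consensuses.

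Within that class, Section~\ref{s:groups} gives an exact criterion. Suppose that a rule sorts the votes into the cosets of a group $H$ of permutations of the positions below the top, and elects the leader of the most popular coset. It always has a rationalization by a metric, and it has one by a neutral metric if and only if $H$ has a complement in $S_m$ (Proposition~\ref{prop:complement}). This gives counterexamples for metrics for all $m\geq 5$ and all finite $p$, including $p=1$. For top-$s$ lists the criterion leads to the sharply transitive groups, and two of the positive cases come from the Mathieu groups.

In Section~\ref{s:hemi} we use a perturbation to exclude neutral pseudometrics and hemimetrics as well, for $m\geq 5$ and $1<p<\infty$ (Proposition~\ref{prop:hemi}). We do not settle the pseudometric case for $p=1$.

\section{Basic definitions} \label{s:defs}

We follow the terminology of \cite{HaWi2016}. A votewise distance compares only elections with the same candidates and voters, so we may fix a set $C$ of $m\geq 3$ candidates. We write $[X]$ for $1$ if the statement $X$ is true and $0$ if it is false.

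\begin{defn}
A \hl{ranking} is a bijection $\rho:\{1,\dots,m\}\to C$, and $\tp(\rho)=\rho(1)$. The set of rankings is $L$. A \hl{profile} $\pi$ assigns a ranking $\pi_i$ to each member $i$ of a finite nonempty set of voters. Its \hl{support} is the set of rankings that occur in it, and it is \hl{unanimous} if only one occurs. A \hl{rule} assigns a nonempty subset of $C$ to each profile.
\end{defn}

Two groups act on $L$. A permutation $\gamma$ of $C$ renames the candidates, $\rho\mapsto\gamma\rho$. An element $g$ of $S_m$ rearranges the positions, $\rho\mapsto\rho g$. The two actions commute, and each is simply transitive.

\begin{defn}
A rule $R$ is \hl{neutral} if $R(\gamma\pi)=\gamma R(\pi)$ for all $\gamma$ and $\pi$. It is \hl{anonymous} if it depends only on the number $x_\rho$ of voters who report each ranking $\rho$. It is \hl{homogeneous} if, in addition, scaling the vector $x$ does not change the outcome.
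\end{defn}

\subsection{Consensus} \label{ss:consensus}

\begin{defn}
A \hl{consensus} $\cons$ is a partial function from profiles to $C$, and $\cons_a$ is the set of profiles that it sends to $a$. The four \hl{standard consensuses} are as follows.
\begin{itemize}
\item \hl{Strong unanimity} $\stp$: the profile is unanimous, with $a$ at the top.
\item \hl{Weak unanimity} $\wunam$: every voter ranks $a$ first.
\item \hl{Majority} $\maj$: more than half of the voters rank $a$ first.
\item \hl{Condorcet} $\cond$: $a$ beats each other candidate by a strict majority.
\end{itemize}
\end{defn}

\begin{remark}
The consensus $\stp$ selects a candidate, as in \cite{EFS2015}. We keep the symbol $\sunam$ of \cite{HaWi2016} for the version that selects the whole common ranking.
\end{remark}

\subsection{Distances} \label{ss:dist}

\begin{defn}
A \hl{distance} (or \hl{hemimetric}) on $L$ is a function $d:L\times L\to[0,\infty)$ that vanishes on the diagonal and satisfies the triangle inequality. It is a \hl{pseudometric} if it is symmetric, a \hl{quasimetric} if it vanishes only on the diagonal, and a \hl{metric} if it is both. It is \hl{neutral} if $d(\gamma\rho,\gamma\sigma)=d(\rho,\sigma)$ for all $\gamma,\rho,\sigma$.
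\end{defn}

\begin{defn}
For each $n$ let $N_n$ be a seminorm on $\reals^n$ that is \hl{monotone}, meaning that $N_n(z)\leq N_n(z')$ whenever $0\leq z\leq z'$ coordinatewise. The \hl{votewise distance} between profiles with the same $n$ voters is
$$
d^N(\pi,\pi')=N_n\bigl(d(\pi_1,\pi'_1),\dots,d(\pi_n,\pi'_n)\bigr).
$$
Profiles with different voters are at infinite distance. For the $\ell^p$ norms we write $d^p$.
\end{defn}

\begin{remark}
We do not require $N_n$ to be symmetric, or to be related to $N_{n'}$ for $n'\neq n$. Monotonicity is not part of the definition in \cite{HaWi2016}, but without it the triangle inequality can fail. Take the discrete metric, the norm $|z_1-z_2|+|z_1+z_2|/4$, and distinct rankings $\rho,\sigma,\tau$. Then $(\sigma,\sigma)$ is at distance $1/2$ from both $(\rho,\rho)$ and $(\rho,\tau)$, which are at distance $5/4$ from each other.
\end{remark}

\subsection{Combining consensus and distance} \label{ss:combine}

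\begin{defn}
The \hl{score} of $a$ at $\pi$ is $\inf\{d^N(\pi,\pi'):\pi'\in\cons_a\}$. The rule $\R(\cons,d^N)$ elects the candidates of least score.
\end{defn}

As in \cite{HaWi2016}, we always assume that profiles with different consensus choices are at positive distance. Thus $\R(\cons,d^N)$ elects $a$ alone at each profile in $\cons_a$.

Observe that $\R(\stp,d^N)$ elects the tops of the rankings $r$ that minimize $N_n(d(\pi_1,r),\dots,d(\pi_n,r))$, whereas $\R(\sunam,d^N)$ returns these rankings themselves. In the second case the averaging argument of \cite{CRX2009} gives a positive result.

\begin{prop} \label{prop:average}
Let $1\leq p\leq\infty$. If $\R(\sunam,d^p)$ is neutral, then it equals $\R(\sunam,e^p)$ for a neutral distance $e$, which is a metric if $d$ is.
\end{prop}
\begin{proof}
Put $d_\gamma(\rho,\sigma)=d(\gamma\rho,\gamma\sigma)$, and let $e(\rho,\sigma)$ be the $\ell^p$ norm of the vector $(d_\gamma(\rho,\sigma))_\gamma$. This is a neutral distance by Minkowski's inequality, and a metric if $d$ is. The score of a ranking under $e$ is the $\ell^p$ norm of its scores under the $d_\gamma$. Since the rule is neutral, every $d_\gamma$ has the same minimizers, and these are therefore the minimizers for $e$.
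\end{proof}

For $\stp$ this argument breaks down, because different $d_\gamma$ may elect the same candidate by way of different rankings. All our examples exploit this.

\section{A counterexample for every consensus} \label{s:infty}

In this section $m\geq 6$. A ranking induces one of the two cyclic orders on each set of three candidates. The \hl{first triple} of $\rho$ is $\{\rho(1),\rho(2),\rho(3)\}$, and its \hl{second triple} is $\{\rho(4),\rho(5),\rho(6)\}$.

\begin{defn} \label{def:Q}
Choose disjoint triples $A,B\subseteq C$ and an order on the remaining candidates. The corresponding \hl{cell} consists of the $72$ rankings whose first and second triples are $A$ and $B$, in either order, and which end with the chosen order.

Let $T$ be a subset of this cell. Call $A$ \hl{admissible} for $T$ if the members of $T$ with first triple $B$ all induce the same cyclic order on $A$, or all induce the same cyclic order on $B$. This holds vacuously if there are no such members. Admissibility of $B$ is defined symmetrically.

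The rule $Q$ acts as follows on a profile with support $T$.
\begin{itemize}
\item If $T=\{\rho\}$, it elects $\tp(\rho)$.
\item If $|T|\geq 2$, $T$ lies in a cell, and at least one triple of that cell is admissible, it elects the members of the admissible triples.
\item Otherwise it elects all candidates.
\end{itemize}
We write $Q(T)$ for the outcome.
\end{defn}

The definition makes no use of the names of voters or candidates, or of multiplicities. Thus $Q$ is anonymous, neutral and homogeneous.

\subsection{Existence}

\begin{prop} \label{prop:Q exists}
There is a metric $d$ on $L$ such that $Q=\R(\stp,d^\infty)$.
\end{prop}
\begin{proof}
In each cell, decide arbitrarily which triple is called $A$, and name the two cyclic orders on each triple $0$ and $1$. Give a ranking $\rho$ of the cell the label $i(\rho)=0,1,2,3$ according as its cyclic orders on $A$ and $B$ are $00,01,11,10$. Then a set of rankings agrees on $A$ or agrees on $B$ exactly when its labels lie in $\{j,j+1\}$ for some $j$ modulo $4$.

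Define $\theta(\rho)\in\mathbb{Z}/8\mathbb{Z}$ to be $2i(\rho)$ if the first triple of $\rho$ is $A$, and $2i(\rho)+1$ if it is $B$. For $\rho\neq\sigma$, let $d(\rho,\sigma)=1$ if $\rho$ and $\sigma$ lie in the same cell and $\theta(\rho)-\theta(\sigma)\neq\pm3$, and let $d(\rho,\sigma)=2$ otherwise. This is symmetric and takes the values $1$ and $2$ off the diagonal, so it is a metric.

Let $r$ have label $j$. The closed unit ball about $r$ lies in the cell of $r$, and contains every ranking of the cell with the same first triple as $r$. Of the other rankings in the cell, it contains those with labels $j-1,j$ if the first triple of $r$ is $A$, and those with labels $j,j+1$ if it is $B$. Rotating the first triple of $r$ changes the top without changing $\theta(r)$, so every member of that triple occurs as a top with every label.

Hence at a profile that is not unanimous, a candidate has score $1$ if the support lies in a cell and she belongs to an admissible triple. Otherwise she has score $2$. At a unanimous profile only the top has score $0$.
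\end{proof}

\subsection{Nonexistence}

We first show that the ties of $Q$ leave no freedom in the choice of seminorm.

\begin{prop} \label{prop:flat}
Fix a set of $n\geq 2$ voters. Suppose that, for these voters, $R=\R(\cons,d^N)$ elects only the common top at each unanimous profile, and at least three candidates at each other profile. Then there is $J\subseteq L$ such that, for these voters, $R$ elects the tops of those $r\in J$ that minimize $\max_i d(\pi_i,r)$.
\end{prop}
\begin{proof}
A profile in the domain of $\cons$ has a unique winner, so it is unanimous, and its consensus choice is its top. Let $J$ be the set of rankings whose unanimous profiles lie in this domain. It is nonempty, since otherwise all candidates would always tie.

Let $\delta$ be the least value of $d(\rho,r)$ over $\rho\in L$ and $r\in J$ with different tops, and fix a pair $\rho,r$ attaining it. If $\delta$ were $0$, then $\tp(r)$ would win when everybody reports $\rho$. Thus $\delta>0$.

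Let $e_i$ be the $i$th unit vector and $\one$ the all-ones vector. Suppose that voter $i$ reports $\rho$ and all others report $r$. The score of $\tp(r)$ is at most $\delta N_n(e_i)$. There are at least three winners, so some winner is ranked first by nobody. By monotonicity her score is at least $\delta N_n(\one)$. Hence $N_n(\one)\leq N_n(e_i)$ for every $i$.

Now let $z\geq0$ have largest coordinate $z_i$. Then
$$
z_iN_n(\one)\leq z_iN_n(e_i)\leq N_n(z)\leq z_iN_n(\one).
$$
So on the positive orthant $N_n$ is a multiple of the $\ell^\infty$ norm. The multiple is nonzero because $R$ is not constant.
\end{proof}

\begin{prop} \label{prop:main}
Let $m\geq6$. There is no consensus $\cons$, neutral distance $d$ on $L$, and family $N$ of monotone seminorms such that $Q=\R(\cons,d^N)$.
\end{prop}
\begin{proof}
Suppose otherwise. Fix $n=m!$ voters, so that every nonempty subset of $L$ is the support of a profile, and take $J$ from Proposition~\ref{prop:flat}.

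Fix a cell with triples $A,B$, and fix a cyclic order on each triple. Let $T_1$ consist of the $36$ rankings of the cell with first triple $A$, together with the $18$ that have first triple $B$ and induce the fixed cyclic order on $A$. Define $T_2$ in the same way, using the fixed cyclic order on $B$. For both sets $A$ is admissible and $B$ is not, so $Q(T_1)=Q(T_2)=A$. Adding any ranking to $T_j$ either leaves the cell or makes $A$ inadmissible. Thus $Q(T)=C$ whenever $T$ strictly contains $T_j$.

We claim that each $T_j$ is a ball. Let $r_j\in J$ minimize $\max_{\rho\in T_j}d(\rho,r)$, and let $t_j$ be the minimum. Then
$$
D_j=\{\rho\in L: d(\rho,r_j)\leq t_j\}
$$
contains $T_j$. If $r\in J$ has its top outside $A$, then $\max_{\rho\in T_j}d(\rho,r)>t_j$, and the same holds with $D_j$ in place of $T_j$. So no candidate outside $A$ wins at a profile with support $D_j$. Hence $Q(D_j)\neq C$, and $D_j=T_j$ as claimed.

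Choose $\gamma$ with $\gamma r_1=r_2$. Since $d$ is neutral, $\gamma T_1$ and $T_2$ are balls with the same centre, so one contains the other. Both have $54$ elements, and therefore $\gamma T_1=T_2$.

Now group the members of $T_j$ by their first triple, obtaining one group of $36$ and one of $18$. In $T_1$, the smaller group uses both cyclic orders on its first triple. In $T_2$, it uses only one. Renaming the candidates preserves this property, which is a contradiction.
\end{proof}

\section{Class rules} \label{s:class}

We now turn to finite $p$, and to rules that are far more decisive.

\begin{defn} \label{def:class}
Let $H$ be a subgroup of $S_m$ that fixes position $1$. A \hl{class} is a set $\omega=\rho H$. All its members have the same top, denoted $\tp(\omega)$. Given $t\in S_m$ fixing $1$ and a rational number $\eps$, put
$$
u_\omega(\rho)=[\rho\in\omega]-\eps[\rho t\in\omega],\qquad u_\omega(x)=\sum_\rho x_\rho u_\omega(\rho).
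$$
We elect the tops of the classes that maximize $u_\omega(x)$. By a \hl{class rule} we mean a rule of one of the following two kinds.
\begin{itemize}
\item The \hl{plain rule} $P_H$ has $H$ arbitrary and $\eps=0$.
\item The \hl{perturbed rule} $P_\eps$ has $m\geq5$, $H=\{1,h\}$ with $h=(2\,3)(4\,5)$, $t=(3\,4)$ and $0<\eps\leq1/4$.
\end{itemize}
\end{defn}

\begin{eg} \label{eg:prefix}
For $1\leq s<m$, let $H_s$ be the pointwise stabilizer of the positions $1,\dots,s$. Then $P_{H_s}$ elects the first candidate of each most common top-$s$ list. For $s=1$ this is plurality. For $s=m-1$ it elects the top of each modal ranking \cite{CPS2014}.
\end{eg}

\begin{remark} \label{r:class}
Class rules are anonymous, neutral and homogeneous. A unique winner remains so under small changes of $x$, and ties occur only on the hyperplanes $u_\omega(x)=u_{\omega'}(x)$.

We have $u_\omega(\rho)=1$ if $\rho\in\omega$, and $-\eps\leq u_\omega(\rho)\leq0$ otherwise. Also $u_\omega(\rho)=0$ if $\tp(\rho)\neq\tp(\omega)$. The functions $u_\omega$ are linearly independent, as we see by evaluating a linear relation at a member of the class whose coefficient has the largest absolute value.
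\end{remark}

\subsection{Existence}

The idea is to choose one representative of each class, and to make all other rankings slightly more expensive. The choice of representatives is not neutral, but it has no effect on the winners.

\begin{prop} \label{prop:class exists}
The following rules have the form $\R(\stp,d^p)$ with $d$ a metric:
\begin{enumerate}[(i)]
\item every plain rule, when $1\leq p<\infty$;
\item the perturbed rule $P_\eps$, when $1<p<\infty$ and $4\eps\leq(2\eps)^{1/p}$.
\end{enumerate}
\end{prop}
\begin{proof}
We choose a set $J$ containing exactly one member $r_\omega$ of each class $\omega$. In case (i) the choice is arbitrary, and we put $\eta=1$.

In case (ii) we put $\eta=2\eps$. Fix an order on $C$, and let $\rho\in J$ if the earliest of $\rho(2),\dots,\rho(5)$ in this order is $\rho(3)$ or $\rho(4)$. Since $h$ exchanges $\{3,4\}$ with $\{2,5\}$, exactly one of $\rho,\rho h$ lies in $J$. Also $Jt=J$. So for $\rho,\sigma\in J$, each of the conditions $\rho t\in\sigma H$ and $\sigma t\in\rho H$ is equivalent to $\rho t=\sigma$.

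Let $\kappa(\rho,\sigma)=1$ if $\sigma\in J$ and $\rho t\in\sigma H$, or if $\rho\in J$ and $\sigma t\in\rho H$. Otherwise let $\kappa(\rho,\sigma)=0$. Define $c(\rho,\rho)=0$ and, for $\rho\neq\sigma$,
$$
c(\rho,\sigma)=[\rho H\neq\sigma H]+\eta[\rho\notin J]+\eta[\sigma\notin J]+\eps\kappa(\rho,\sigma).
$$
This is symmetric, and positive off the diagonal. Put $d=c^{1/p}$.

In case (i), $c$ is a sum of pseudometrics, so $c$ and $d$ are metrics. In case (ii), $c=2\eps$ on the two members of a class, and $1\leq c\leq1+4\eps$ on members of different classes. A triangle with distinct vertices has at most one side inside a class. Any two of its sides therefore have total $d$-length at least $1+(2\eps)^{1/p}\geq1+4\eps$, which is at least the length of the third. So $d$ is again a metric.

The rule $\R(\stp,d^p)$ elects the tops of the minimizers of $f_r(x)=\sum_\rho x_\rho c(\rho,r)$. For all $\rho$ and $\omega$ we have
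$$
c(\rho,r_\omega)=1-u_\omega(\rho)+\eta[\rho\notin J].
$$
Hence the members of $J$ with least $f_r(x)$ are the representatives of the classes with greatest $u_\omega(x)$.

Now let $r\notin J$ have class $\omega$ and top $a$. Let $y$ be the number of voters who rank $a$ first but do not report $r$, and let $z$ be the number who do not rank $a$ first. The difference $c(\rho,r)-c(\rho,r_\omega)$ is $-\eta$ for $\rho=r$. It is at least $\eta-\eps\geq\eta/2$ for the other rankings with top $a$, and it is $\eta$ for all remaining rankings. Moreover $u_\omega(x)\geq x_r-y/2$, while $u_{\omega'}(x)\leq z$ whenever $\tp(\omega')\neq a$. For every such $\omega'$ we obtain
\begin{equation} \label{eq:compare}
f_{r_\omega}(x)-f_r(x)\leq\eta\,(x_r-y/2-z)\leq\eta\,\bigl(u_\omega(x)-u_{\omega'}(x)\bigr).
\end{equation}

If $r$ is a minimizer, the left side is nonnegative, so the class rule elects $a$. Thus the top of every minimizer, in $J$ or not, is elected by the class rule.

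Conversely, if some minimizer lies in $J$, then the representative of every best class is a minimizer. If none does, then the left side of \eqref{eq:compare} is positive for any minimizer $r$, and the class rule elects only $\tp(r)$. In both cases the two rules agree.
\end{proof}

\subsection{Necessary conditions}

We next ask what any rationalization of a class rule must look like. Neutrality is not assumed in this subsection.

\begin{prop} \label{prop:standard}
Let $R$ be a class rule in which $H$ is not the whole stabilizer of position $1$. Suppose that $R=\R(\cons,d^q)$, where $\cons$ is standard and $1\leq q\leq\infty$. Then $\cons=\stp$ and $q<\infty$.
\end{prop}
\begin{proof}
Choose $\rho,\rho'$ with top $a$ in different classes, and $\sigma$ with top $b\neq a$. Writing profiles as formal sums, we see that $R$ elects only $a$ at $4\rho+3\sigma$ and at $4\rho'+3\sigma$. It elects only $b$ at their sum, although a majority there ranks $a$ first. This excludes $\maj$ and $\cond$. It also excludes $\wunam$ with $q<\infty$, for which the $q$th power of a score is a sum over the voters.

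If $q=\infty$ and $\cons$ is $\wunam$ or $\stp$, the scores depend only on the support. This is impossible because $4\rho+3\sigma$ and $3\rho+4\sigma$ have different winners.
\end{proof}

We identify a function on $L$ with the linear form that it defines on $\reals^L$. Let $U$ be the span of the differences $u_\omega-u_{\omega'}$.

\begin{prop} \label{prop:walls}
Suppose that a class rule equals $\R(\stp,d^q)$ with $1\leq q<\infty$, and put $f_r(\rho)=d(\rho,r)^q$. Then there is a set $O\subseteq L$ with the following properties.
\begin{enumerate}[(i)]
\item $f_r-f_{r'}\in U$ for all $r,r'\in O$.
\item For any classes $\omega,\omega'$ with different tops, there are $r\in O\cap\omega$, $r'\in O\cap\omega'$ and $\lambda>0$ such that $f_{r'}-f_r=\lambda(u_\omega-u_{\omega'})$.
\end{enumerate}
\end{prop}
\begin{proof}
By scaling, for every positive rational vector $x$ the tops of the minimizers of $f_r(x)$ are the tops of the maximizers of $u_\omega(x)$.

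Call a point of a subspace $Z\subseteq\reals^L$ \emph{generic} in $Z$ if each form $f_r-f_{r'}$ that vanishes at this point vanishes on all of $Z$. The other points lie in finitely many proper subspaces of $Z$. So if $Z$ is defined by rational equations, its generic rational points are dense in it.

Let $Z$ be the subspace on which all the $u_\omega$ agree. It contains the all-ones vector, so it has a positive generic rational point $x$. Let $O$ be the set of minimizers at $x$. For $r,r'\in O$, the form $f_r-f_{r'}$ vanishes on $Z$ and hence lies in $U$. This proves (i).

For (ii), let $Z'$ be the hyperplane $u_\omega=u_{\omega'}$. Consider the points of $Z'$ at which $\omega$ and $\omega'$ are strictly ahead of all other classes. They form an open subset of $Z'$, and by linear independence its closure contains $x$. Choose a generic rational point $y$ of $Z'$ in this subset, so close to $x$ that it is positive and all minimizers at $y$ lie in $O$.

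Next choose a positive rational point $y^+$ at which $\omega$ is strictly ahead of all other classes, so close to $y$ that every minimizer at $y^+$ is a minimizer at $y$. Let $r$ be a minimizer at $y^+$, so that $\tp(r)=\tp(\omega)$. Let $r'$ be a minimizer at $y$ with $\tp(r')=\tp(\omega')$.

Both $r$ and $r'$ are minimizers at $y$. By genericity, $f_{r'}-f_r=\lambda(u_\omega-u_{\omega'})$ for some real $\lambda$. Since $r'$ is not a minimizer at $y^+$, we have $\lambda>0$. Evaluating at the rankings $r$ and $r'$ gives
$$
d(r,r')^q=\lambda u_\omega(r),\qquad d(r',r)^q=\lambda u_{\omega'}(r').
$$
The left sides are positive, because a single voter elects only her own top candidate. By Remark~\ref{r:class}, $r\in\omega$ and $r'\in\omega'$.
\end{proof}

\section{Neutral metrics and sharply transitive groups} \label{s:groups}

\begin{defn}
A \hl{complement} of $H$ in $S_m$ is a subgroup $G$ such that $GH=S_m$ and $G\cap H=\{1\}$.
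\end{defn}

\begin{prop} \label{prop:complement}
The following conditions are equivalent for a plain rule $P_H$.
\begin{enumerate}[(i)]
\item $H$ has a complement in $S_m$.
\item For every $1\leq p<\infty$ there is a neutral metric $d$ with $P_H=\R(\stp,d^p)$.
\item $P_H=\R(\cons,d^q)$ for some standard consensus $\cons$, some $1\leq q\leq\infty$ and some neutral quasimetric $d$.
\end{enumerate}
\end{prop}
\begin{proof}
Suppose that $G$ is a complement. Then each set $\rho G$ meets each class in exactly one ranking. Therefore
$$
c(\rho,\sigma)=[\rho H\neq\sigma H]+[\rho G\neq\sigma G]
$$
is a neutral metric, and so is $d=c^{1/p}$. In $\sum_\rho x_\rho c(\rho,r)$ the cosets $rH$ and $rG$ can be chosen independently. So the minimizers are the $r$ for which each of these cosets is a most popular one of its kind, and their tops are the winners under $P_H$. Thus (i) implies (ii), which clearly implies (iii).

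Now assume (iii). If $H$ is the whole stabilizer of $1$, an $m$-cycle generates a complement. Otherwise $\cons=\stp$ and $q<\infty$ by Proposition~\ref{prop:standard}, and we take $f_r$ and $O$ from Proposition~\ref{prop:walls}. Let
$$
G=\{g\in S_m: f_{rg}-f_r\in U\}.
$$
This set does not depend on $r$, because $d$ is neutral and renaming the candidates preserves $U$. It is therefore closed under products, and so is a subgroup. For $r\in O$ we have $O\subseteq rG$, and $O$ meets every class. Hence $GH=S_m$.

Finally, let $g\in G\cap H$ and $r'=rg$. Since $\eps=0$, every function in $U$ is constant on classes. So $f_{r'}-f_r$ takes the same value at $r$ and at $r'$, which says that $d(r,r')^q=-d(r',r)^q$. Both sides must vanish, and $d$ is a quasimetric, so $g=1$.
\end{proof}

\begin{remark}
That plurality can be rationalized with respect to strong unanimity goes back to Elkind, Faliszewski and Slinko \cite{EFS2010good, EFS2015}. The first part of the proof should be seen as an extension of that result, which corresponds to a cyclic complement.
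\end{remark}

\begin{cor} \label{cor:metric}
For every $m\geq5$ there is a neutral rule that is rationalized by $\stp$ and an $\ell^p$-votewise metric for each $1\leq p<\infty$, but by no standard consensus, $\ell^q$ norm and neutral metric.
\end{cor}
\begin{proof}
Take $P_H$ with $H=\{1,(2\,3)(4\,5)\}$. A complement would have index $2$, so it would be $A_m$, which contains $H$. Now apply Propositions~\ref{prop:class exists} and~\ref{prop:complement}.
\end{proof}

A subgroup of $S_m$ is \hl{sharply $s$-transitive} if it acts simply transitively on the $s$-tuples of distinct positions. This is the same as being a complement of $H_s$.

\begin{cor} \label{cor:prefix}
Let $1\leq s<m$ and $1\leq p<\infty$. The rule that elects the first candidate of each most common top-$s$ list equals $\R(\stp,d^p)$ for some metric $d$. The metric can be chosen neutral if and only if one of the following holds:
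\begin{itemize}
\item $s$ is $1$, $m-2$ or $m-1$;
\item $s=2$ and $m$ is a prime power;
\item $s=3$ and $m-1$ is a prime power;
\item $(s,m)$ is $(4,11)$ or $(5,12)$.
\end{itemize}
In all other cases no standard consensus, $\ell^q$ norm and neutral metric rationalize the rule.
\end{cor}
\begin{proof}
By the classical theorems of Jordan and Zassenhaus \cite[Section~7.6]{DiMo1996}, a sharply $s$-transitive group of degree $m>s$ exists exactly in the listed cases. Examples, in order, are a cyclic group, $A_m$, $S_m$, the affine group of a line, the projective group of a line, and the Mathieu groups $M_{11}$ and $M_{12}$. The result follows from Propositions~\ref{prop:class exists} and~\ref{prop:complement}.
\end{proof}

\begin{eg}
Let each voter's first two choices form a ticket, and elect the head of the most popular ticket. With strong unanimity and the $\ell^1$ norm, this rule is rationalized by a neutral metric when there are five or seven candidates. With six candidates it is rationalized by a metric, but every such metric depends on the candidates' names.
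\end{eg}

\section{Neutral hemimetrics} \label{s:hemi}

Every plain rule is rationalized by $\stp$, the $\ell^1$ norm and the neutral \emph{pseudo}metric $[\rho H\neq\sigma H]$. The perturbation in Definition~\ref{def:class} removes this possibility. We use a theorem of Mader and Watkins \cite[Section~3.4]{GoRo2001}: a finite connected vertex-transitive graph of degree $k$ stays connected when fewer than $2(k+1)/3$ of its vertices are deleted.

\begin{prop} \label{prop:hemi}
Let $m\geq5$. There is no standard consensus $\cons$, exponent $1\leq q\leq\infty$ and neutral distance $d$ such that $P_\eps=\R(\cons,d^q)$.
\end{prop}
\begin{proof}
Suppose otherwise. By Proposition~\ref{prop:standard}, $\cons=\stp$ and $q<\infty$. Identify $C$ with $\{1,\dots,m\}$, and hence $L$ with $S_m$. Put $w(g)=d(g,1)^q$, and let $u=u_H$ be the function attached to the class of the identity. By neutrality,
$$
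f_r(\rho)=w(r^{-1}\rho),\qquad u_{rH}(\rho)=u(r^{-1}\rho).
$$
The function $u$ equals $1$ on $\{1,h\}$ and $-\eps$ on $\{t,ht\}$. It vanishes outside the set $B=\{1,h,t,ht\}$, whose members all fix $1$.

Let $\Gamma$ be the set of $k\in S_m$ such that $k(1)\neq1$ and, for some $\lambda>0$,
\begin{equation} \label{eq:invariant}
(w+\lambda u)(k^{-1}g)=(w+\lambda u)(g)\qquad\text{for all }g\in S_m.
\end{equation}
This set is closed under inverses. Taking $g=k$ shows that $\lambda=w(k)$.

We first show that $\Gamma$ is large. Let $g_0(1)\neq1$, and apply Proposition~\ref{prop:walls}(ii) to the classes $H$ and $g_0H$. Evaluating the resulting identity at $rg$ gives \eqref{eq:invariant} with $k=r^{-1}r'\in Hg_0H$. So $\Gamma$ meets each such double coset. A double coset has at most $4$ elements, whence
$$
|\Gamma|\geq\frac{(m-1)\,(m-1)!}{4}\geq24.
$$
The subgroup $G$ generated by $\Gamma$ also contains the identity, so its index is less than $4m/(m-1)\leq5$. The action of $S_m$ on the at most four cosets of $G$ has a nontrivial kernel. Since $m\geq 5$, it follows that $G\supseteq A_m$.

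We next show that $\lambda$ does not depend on $k$. Form the Cayley graph on $G$ in which $g$ is joined to $kg$ for each $k\in\Gamma$. It is connected and vertex-transitive, of degree at least $24$, so it stays connected when the members of $B$ are deleted. By \eqref{eq:invariant}, $w$ takes equal values at the ends of each remaining edge. Hence $w$ is constant on $G\setminus B$, which contains $\Gamma$.

Thus a single function $w+\lambda u$, with $\lambda>0$, is invariant under left multiplication by $G$. In particular it takes equal values at permutations of the same parity. Comparing $1$ with $h$ gives $w(h)=0$. By neutrality $d(th,t)=d(t,th)=0$, and the triangle inequality then gives $w(th)=w(t)$. Comparing $t$ with $th$ now yields $u(th)=u(t)=-\eps$. But $t$ and $h$ do not commute, so $th\notin B$ and $u(th)=0$, a contradiction.
\end{proof}

\begin{cor} \label{cor:hemi}
For every $m\geq5$ and $1<p<\infty$ there is a neutral rule $\R(\stp,d^p)$, with $d$ a metric, that is rationalized by no standard consensus, $\ell^q$ norm and neutral hemimetric.
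\end{cor}
\begin{proof}
Since $p>1$, we have $4\eps\leq(2\eps)^{1/p}$ for all sufficiently small $\eps>0$. Apply Propositions~\ref{prop:class exists} and~\ref{prop:hemi} to $P_\eps$.
\end{proof}

\begin{remark}
In contrast with Proposition~\ref{prop:main}, the restriction on the consensus is needed here. Take the consensus in which all votes lie in one class, whose top is chosen. Let $d(\rho,\rho k)$ be $1+\eps$ for $k\in\{t,th,ht\}$, and $1$ for all other $k\neq1$. This is a neutral metric. The distance from $\rho$ to a class $\omega$ is $1-u_\omega(\rho)$, so with the $\ell^1$ norm we recover $P_\eps$.
\end{remark}

\section{Conclusions and future work} \label{s:conc}

By \cite{HaWi2016}, the neutrality of a rule can always be built into some rationalization of it. We have shown that this may force us to leave the class of votewise distances with monotone seminorms. Consequently, an impossibility theorem proved for neutral distances on rankings does not automatically extend to all distances, even when the rule in question is neutral. Likewise, a search through neutral distances will miss some neutral votewise rules. Proposition~\ref{prop:average} shows that nothing is lost for $\R(\sunam,d^p)$, where the outcome is a whole ranking.

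Several cases remain open. The most interesting is whether every neutral rule $\R(\stp,d^1)$, with $d$ a metric, is rationalized by $\stp$, the $\ell^1$ norm and a neutral pseudometric. Corollary~\ref{cor:metric} shows that a neutral metric is too much to ask, while the construction behind Corollary~\ref{cor:hemi} needs $p>1$. We have no counterexample with three or four candidates, and none that is rationalized by the majority or Condorcet consensus. Our lower bounds also say nothing about seminorms that are not monotone.

Finally, the anonymity theorem of \cite{HaWi2016} raises a parallel question. We do not know whether every anonymous votewise rule can be rationalized using a symmetric seminorm.

\begin{thebibliography}{99}

\bibitem{CaNi1986}
D.~E. Campbell and S.~I. Nitzan. Social compromise and social metrics. \emph{Social Choice and Welfare} 3 (1986), 1--16.

\bibitem{CPS2014}
I.~Caragiannis, A.~D. Procaccia and N.~Shah. Modal ranking: a uniquely robust voting rule. In: \emph{Proceedings of AAAI}, 2014.

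\bibitem{CRX2009}
V.~Conitzer, M.~Rognlie and L.~Xia. Preference functions that score rankings and maximum likelihood estimation. In: \emph{Proceedings of IJCAI}, 2009.

\bibitem{DiMo1996}
J.~D. Dixon and B.~Mortimer. \emph{Permutation Groups}. Graduate Texts in Mathematics 163, Springer, 1996.

\bibitem{EFS2010}
E.~Elkind, P.~Faliszewski and A.~Slinko. Distance rationalization of voting rules. In: \emph{Proceedings of COMSOC}, 2010.

\bibitem{EFS2010good}
E.~Elkind, P.~Faliszewski and A.~Slinko. Good rationalizations of voting rules. In: \emph{Proceedings of AAAI}, 2010.

\bibitem{EFS2015}
E.~Elkind, P.~Faliszewski and A.~Slinko. Distance rationalization of voting rules. \emph{Social Choice and Welfare} 45 (2015), 345--377.

\bibitem{GoRo2001}
C.~Godsil and G.~Royle. \emph{Algebraic Graph Theory}. Graduate Texts in Mathematics 207, Springer, 2001.

\bibitem{HaWi2016}
B.~Hadjibeyli and M.~C. Wilson. Distance rationalization of social rules. arXiv:1610.01902, 2016.

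\bibitem{LaSh2014}
S.~Lahaie and N.~Shah. Neutrality and geometry of mean voting. In: \emph{Proceedings of the ACM Conference on Economics and Computation}, 2014.

\bibitem{LeNi1985}
E.~Lerer and S.~Nitzan. Some general results on the metric rationalization for social decision rules. \emph{Journal of Economic Theory} 37 (1985), 191--201.

\end{thebibliography}

\end{document}
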